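# Lower bounds on the number of multipliers in optimality certificates for MPECs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sufficient optimality condition of Gadhi and Ohda for mathematical programs with equilibrium constraints requires one multiplier that is valid on every branch of the problem. We study how large a family of multipliers must be in order to replace it, in terms of the dimension $r$ of the multiplier set. Independent copies of a one-parameter example require $2^r$ multipliers. We show that the worst case is exponentially larger. We construct problems with linear data that require $(\sqrt5-o(1))^r$ multipliers, and problems with locally Lipschitz data that require $(1+\sqrt2-o(1))^r$ multipliers given in terms of convexificators. In all of them the point considered is a global solution, the feasible set is star-shaped, and the Abadie regularity condition holds on every branch.

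**Mathematics Subject Classification.** 90C33, 90C46, 49J52, 52A35.

**Keywords.** Mathematical programs with equilibrium constraints, convexificators, alternative stationarity, sufficient optimality conditions, lower bounds.

## 1. Introduction

We consider the problem

$$(MPEC):\quad \text{Minimize } f(x)\quad\text{s.t.}\quad g(x)\le0,\ \ h(x)=0,\ \ G(x)\ge0,\ \ H(x)\ge0,\ \ G(x)^\top H(x)=0,$$

whose data are lower semicontinuous functions on $\mathbb R^n$. Near a feasible point $\bar x$ it splits into branches, one for each partition of the degenerate set $B=\{i:G_i(\bar x)=H_i(\bar x)=0\}$.

Different branches may need different multipliers. In [13], Scheel and Scholtes showed that one multiplier is enough under a linear independence condition, but not in general. In [12], Pang and Fukushima gave conditions that reduce the number of branches to be examined. Alternative stationarity, due to Flegel and Kanzow [4], asks for a multiplier on one branch only, and Ardali *et al.* [2] extended it to convexificators. In [16], Ye obtained sufficient conditions under sign restrictions on a single multiplier. Stationarity on all branches without linear independence is the subject of recent work by Nurkanović and Leyffer [11] and by Wang and Biegler [15].

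Gadhi and Ohda [6] work with the directional convexificators of Dempe and Pilecka [3]. Their necessary condition ([6], Thm. 3.9) produces a multiplier for one branch. Their sufficient condition ([6], Thm. 4.2) assumes that a certain index set $\mathcal S$ is empty, which makes one multiplier valid on all branches. A natural improvement is to allow a family containing a multiplier for each branch. We call such a family a *certificate*, and we ask how large it must be.

The parameter we use is the dimension $r$ of the multiplier set. For smooth data, $r$ is at most the number of active constraints minus the rank of their gradients. One multiplier suffices when $r=0$, two suffice when $r=1$, and product examples require $2^r$. This suggests that each dimension costs a factor of two. Our main result, Theorem 4.5, refutes this. For every $r\ge1$ there are regular problems in which certificates exist, but each has at least

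$$\tfrac16\,\beta^{\,r}\,r^{-5\ln r}$$

elements. Here $\beta=\sqrt5$ for linear data and $\beta=1+\sqrt2$ for locally Lipschitz data. We know of no earlier lower bound above $2^r$. For comparison, Proposition 3.3 shows that the growth rate is at most $4$. We do not determine the exact rate.

Geometrically, we bound from below the number of points needed to pierce all colorful intersections of pairs of convex sets. Martínez-Sandoval *et al.* [10] studied other piercing questions under a colorful Helly hypothesis. The constant $1+\sqrt2$ also occurs in von Stengel's lower bound on the number of equilibria of bimatrix games [14]. His construction uses cyclic polytopes and plays no role here.

Section 2 fixes the notation. Section 3 introduces certificates and relates them to systems of polyhedra. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Preliminaries

We write $\operatorname{conv}S$, $\operatorname{pos}S$ and $S^-$ for the convex hull, the generated convex cone and the negative polar of $S$. Let $\Omega$ be the feasible set, let $\bar x\in\Omega$, and let $T(\Omega,\bar x)$ be the contingent cone. Put

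$$A=\{i:G_i(\bar x)=0<H_i(\bar x)\},\qquad D=\{i:H_i(\bar x)=0<G_i(\bar x)\}.$$

We assume $B\neq\emptyset$. The *branch* of a partition $(B_1,B_2)$ of $B$ has the constraints $g\le0$, $h=0$ and

$$G_i\ge0\ (i\in B_1),\quad H_i\ge0\ (i\in B_2),\quad G_i=0\ (i\in A\cup B_2),\quad H_i=0\ (i\in D\cup B_1).$$

Let $\mathcal D$ be the cone of directions along which $f$ and all active constraint functions are continuous at $\bar x$, and put $N_{\mathcal D}=T(\mathcal D,0)^-$.

**Definition 2.1** ([3]). A nonempty closed set $\partial F\subseteq\mathbb R^n$ is a *directional upper convexificator* of $F$ at $\bar x$ if

$$\liminf_{t\downarrow0}\frac{F(\bar x+tv)-F(\bar x)}t\le\sup_{\zeta\in\partial F}\langle\zeta,v\rangle\qquad\text{for all }v\in\mathcal D.$$

It is *semi-regular* if this holds with $\limsup$ in place of $\liminf$.

We fix such sets for the active $g_i$, for $\pm h_i$, for $\pm G_i$ with $i\in A\cup B$, and for $\pm H_i$ with $i\in D\cup B$. We also fix a compact semi-regular one for $f$. In our examples the data are locally Lipschitz. Then $\mathcal D=\mathbb R^n$ and $N_{\mathcal D}=\{0\}$, and we use Clarke subdifferentials.

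**Definition 2.2** ([6]). The function $F$ is *$\partial$-quasiconvex* at $\bar x$ if $F(x)\le F(\bar x)$ implies $\langle\zeta,x-\bar x\rangle\le0$ for all $\zeta\in\operatorname{conv}\partial F+N_{\mathcal D}$. It is *$\partial$-pseudoconvex* if the implication holds with both inequalities strict. It is *$\partial$-quasilinear* if $F$ and $-F$ are $\partial$-quasiconvex.

Given a partition, write the active constraints of its branch in the form $F\le0$, each equality giving two of them. Let $\Xi$ be the union of $N_{\mathcal D}$ and the corresponding sets $\operatorname{conv}\partial F$.

**Definition 2.3.** We call $\bar x$ *regular* if $\Omega$ is star-shaped at $\bar x$ and, for every partition, $\operatorname{pos}\Xi$ is closed and

$$\{0\}\ne\Xi^-\subseteq T(\Omega,\bar x)\cap\mathcal D.$$

Thus a regular solution satisfies the hypotheses of Theorem 3.9 of [6] for every partition.

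## 3. Certificates of optimality

Let $\Gamma_0$ be the union of the fixed convexificators of the active $g_i$, of $\pm h_i$, of $\pm G_i$ for $i\in A$, and of $\pm H_i$ for $i\in D$. Let $F$ range over the $2|B|$ functions $G_i,H_i$ with $i\in B$, and put

$$R(F)=\operatorname{pos}\big(\partial F\cup\partial(-F)\big),\qquad R^+(F)=\operatorname{pos}\partial(-F).$$

**Definition 3.1.** A *multiplier* is a tuple $\xi=(\xi_F)$ with $\xi_F\in R(F)$ and

$$0\in\operatorname{conv}\partial f+\operatorname{pos}\Gamma_0+N_{\mathcal D}+\sum_F\xi_F.\tag{1}$$

The multipliers form a convex set $\Lambda$. A multiplier *serves* $(B_1,B_2)$ if $\xi_{G_i}\in R^+(G_i)$ for $i\in B_1$ and $\xi_{H_i}\in R^+(H_i)$ for $i\in B_2$. A *certificate* is a subset of $\Lambda$ in which every partition is served by some element.

For smooth data, with gradients as convexificators, $\xi_F=-\lambda_F\nabla F(\bar x)$, and serving a partition is the usual KKT sign condition of its branch. In the terminology of [6], $\bar x$ is generalized alternatively stationary exactly when some multiplier serves some partition. The assumption $\mathcal S=\emptyset$ provides a certificate with one element. The standard sufficiency argument of [6, 16] extends to larger certificates.

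**Proposition 3.2.** *Suppose that, at $\bar x$, the function $f$ is $\partial$-pseudoconvex, the active $g_i$ are $\partial$-quasiconvex, and the $h_i$ and the active $G_i,H_i$ are $\partial$-quasilinear. If a certificate exists, then $\bar x$ is a local optimal solution.*

*Proof.* By lower semicontinuity, a feasible $x$ near $\bar x$ has $H_i(x)>0$ on $A$ and $G_i(x)>0$ on $D$. It therefore lies in some branch. Choose $\xi$ serving that branch. Each $\xi_F$ and each element of $\Gamma_0$ has nonpositive inner product with $x-\bar x$. By (1), some $\zeta\in\operatorname{conv}\partial f+N_{\mathcal D}$ satisfies $\langle\zeta,x-\bar x\rangle\ge0$. Hence $f(x)\ge f(\bar x)$. □

The next proposition only sets the scale for our lower bounds, which do not depend on it. Its first step adapts the fixed point argument of Harder [7], and its second is the set-pair method of Alon and Kalai [1].

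**Proposition 3.3.** *If a certificate exists and $\dim\Lambda=r$, then some certificate has at most $\binom{2r}r$ elements.*

*Proof.* Identify the affine hull of $\Lambda$ with $\mathbb R^r$, and the partitions with $\sigma\in\{0,1\}^B$. Choose $z_\sigma$ serving $\sigma$, and put

$$C_i^b=\operatorname{conv}\{z_\sigma:\sigma_i=b\},\qquad V(z)=\{(i,b):z\notin C_i^b\}.$$

Every point of $\bigcap_iC_i^{\sigma_i}$ serves $\sigma$.

- *This intersection contains a point with $|V(z)|\le r$.* We may assume $\sigma=0$. Extend $\tau\mapsto z_\tau$ to a multi-affine map $\varphi$ on $[0,1]^B$, so that $t_i=b$ implies $\varphi(t)\in C_i^b$.

  Lipschitz images of $\mathbb R^r$ in $\mathbb R^{r+1}$ are null. So, for almost every $\theta\in(0,\infty)^B$, no point satisfies $r+1$ of the equations $\operatorname{dist}(z,C_i^0)=\theta_i$. Apply Brouwer's theorem to the map sending $t$ to the projection of $\big(t_i+\theta_i-\operatorname{dist}(\varphi(t),C_i^0)\big)_i$ onto the cube. At a fixed point, every $t_i$ is positive and $\operatorname{dist}(\varphi(t),C_i^0)\le\theta_i$, with equality unless $t_i=1$. Thus $\varphi(t)$ misses at most $r$ of the sets $C_i^1$. Let $\theta\to0$ and take a cluster point.

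- *Counting.* Let $V_1,\dots,V_N$ be the inclusion-minimal sets $V(z)$ of size at most $r$. Let $z_a$ be the point of least norm in the intersection of the sets whose labels are outside $V_a$. Then $V(z_a)=V_a$, and by the first step each $\bigcap_i C_i^{\sigma_i}$ contains some $z_a$. Order these points by nondecreasing norm.

  By Helly's theorem, there is a set $Y_a$ of at most $r$ labels outside $V_a$ whose sets already have $z_a$ as their common point of least norm. This point is unique, so $V_a\cap Y_b\ne\emptyset$ for $a<b$. The theorem of Frankl and Kalai [5, 9] states that sets of size at most $r$ with $V_a\cap Y_a=\emptyset$, and $V_a\cap Y_b\neq\emptyset$ for $a<b$, satisfy $N\le\binom{2r}r$. □

We now reduce the construction of examples to geometry.

**Definition 3.4.** A *system* in $\mathbb R^r$ is a finite list of pairs $(P\mid Q)$ of polyhedra, each given by a nonempty finite list of affine inequalities $a(z)\ge0$. It is *linear* if each polyhedron is given by one inequality. A *selection* chooses one member of every pair, and its *cell* is the intersection of the chosen members. The system is *complete* if all its cells are nonempty.

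**Remark 3.5.** Given a complete system, take a cube that meets every cell. For each halfspace $X$ defining the cube, add the pair $(X\mid X)$. The system stays complete, and it stays linear if it was linear. Its cells now lie in the cube, and disjoint cells remain disjoint.

**Proposition 3.6.** *Suppose that a complete system in $\mathbb R^r$ has $N$ pairwise disjoint cells. Then there is an MPEC with a regular global solution $\bar x=0$ such that $\dim\Lambda=r$, certificates exist, and every certificate has at least $N$ elements. The functions $f,h$ are linear, $g$ is quadratic, and each $G_i,H_i$ is a minimum of linear functions. If the system is linear, all data can be taken linear.*

*Proof.* By Remark 3.5, we may assume that the gradients of the defining inequalities span $\mathbb R^r$. Label the two members of the $i$th pair by $G_i$ and $H_i$. Let the member with label $F$ be given by the inequalities $a_{F\alpha}(z)\ge0$.

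Introduce one variable $x_{F\alpha}$ for each inequality, with unit vector $e_{F\alpha}$, and one further variable $x_0$. Define

$$f(x)=\sum_{F,\alpha}a_{F\alpha}(0)\,x_{F\alpha},\qquad h(x)=\sum_{F,\alpha}x_{F\alpha}\nabla a_{F\alpha},\qquad F(x)=\min_\alpha x_{F\alpha},$$

$$g(x)=\sum_i\Big(\sum_\alpha x_{G_i\alpha}\Big)\Big(\sum_\alpha x_{H_i\alpha}\Big).$$

For a linear system $g=G^\top H$, and we omit the redundant constraint $g\le0$.

At $\bar x=0$ all indices are degenerate, $\partial g=\{0\}$, and $\partial(\pm F)=\pm\operatorname{conv}\{e_{F\alpha}\}_\alpha$. Identify $(B_1,B_2)$ with the selection that chooses $G_i$ on $B_1$ and $H_i$ on $B_2$. Then

$$\Xi^-=\{x:\ h(x)=0,\ \ x_{F\alpha}\ge0\text{ if }F\text{ is chosen},\ \ x_{F\alpha}=0\text{ otherwise}\}.$$

The feasible set is the union of these cones. Each contains the $x_0$-axis, and each $\operatorname{pos}\Xi$ is finitely generated. Hence $0$ is regular.

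Since $R(F)$ is the span of the $e_{F\alpha}$, inclusion (1) says that

$$\xi_F=-\sum_\alpha a_{F\alpha}(z)\,e_{F\alpha}\quad\text{for all }F,\text{ for some }z\in\mathbb R^r.$$

The map $z\mapsto\xi$ is affine and injective, so $\dim\Lambda=r$. Moreover, $\xi$ serves a partition exactly when $z$ lies in its cell. Certificates therefore exist, and each has at least $N$ elements.

Finally, let $x\in\Xi^-$ and let $z$ lie in the corresponding cell. Then

$$f(x)=f(x)+\langle z,h(x)\rangle=\sum_{F,\alpha} a_{F\alpha}(z)\,x_{F\alpha}\ge0.$$

Thus $0$ is a global solution. □

## 4. Lower bounds

The pairs $(z_k\le0\mid z_k\ge1)$, $k=1,\dots,r$, give $2^r$ disjoint cells. To do better, we use two small systems in the variables $(v,s,w)$:

$$\mathcal L:\quad(s+w\le0\mid v\ge w),\quad(s-w\le0\mid v\ge-w),\quad(v\le2w+3s\mid v\le-2w+3s),$$

$$\mathcal M:\quad(s+w\le0\text{ and }v\le0\mid v\ge1),\quad(s-w\le0\mid v\ge0).$$

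A selection of either system, and its cell, is called *idle* if it chooses the left member in each of the first two pairs. Otherwise it is called *busy*. Put $\kappa=4$ for $\mathcal L$ and $\kappa=2$ for $\mathcal M$.

**Lemma 4.1.** *Both systems have the following properties.*

(a) *An idle cell lies in $\{s\le0\}$ and contains $(v,0,0)$ for every $v\le0$.*

(b) *A busy cell lies in $\{v\ge\min(s,0)\}$ and contains a point with $s=1$ and $|v|,|w|\le1$.*

(c) *For each $s\in[-2,-\frac12]$, every cell contains a point $(v,s,w)$ with $|v|,|w|\le6$. For $\mathcal M$, the value $w\in[-\frac12,\frac12]$ may be prescribed.*

(d) *There are $\kappa$ busy selections, called distinguished, whose cells are pairwise disjoint within $\{s<0\}$.*

*Proof.* Part (a) is immediate.

Consider $\mathcal L$. The reflection $w\mapsto-w$ exchanges the first two pairs, and also exchanges the members of the third pair.

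- For (b), we may assume that $v\ge-w$ is chosen. Together with $s+w\le0$ this gives $v\ge s$, and together with $v\ge w$ it gives $v\ge0$. The point $(1,1,-1)$ satisfies $v\ge-w$ and lies in both members of the first and third pairs.
- For (c), we may assume that $v\le2w+3s$ is chosen. For $s<0$, the points $(s,s,-s)$ and $(-3s,s,-3s)$ satisfy this inequality and lie in both members of the second pair. The former satisfies $s+w\le0$, and the latter satisfies $v\ge w$.
- For (d), the selection (left, right, left) forces $w=-s$, and (right, right, left) forces $w\ge-3s$. Their reflections force $w=s$ and $w\le3s$. These four conditions are mutually exclusive when $s<0$.

Now consider $\mathcal M$. A busy cell lies in $\{v\ge0\}$ and contains $(1,1,1)$ or $(0,1,-1)$, which proves (b). In (c), the inequalities $s\pm w\le0$ hold, and we take $v=0$ or $v=1$ according to the choice in the first pair. For (d), use (left, right) and (right, right). □

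The following example already exceeds $2^r$.

**Example 4.2.** Let $d\ge2$ and $\varepsilon=1/(6d)$. On $\mathbb R^{2d}$, with coordinates $(v_k,w_k)_{k\le d}$, put

$$b=1+2\varepsilon\sum_kv_k,\qquad s_k=b-\varepsilon v_k.$$

For each $k$, take a copy of $\mathcal L$ in $(v_k,s_k,w_k)$, called block $k$. Recall that the cells of $\mathcal L$ are cones.

- *The system is complete.* If all blocks are busy, take $v_k=s_k=1/(1-(2d-1)\varepsilon)$ and $w_k=\pm s_k$, as in the proof of (b).

  Suppose that block $k$ is idle. Ignoring the equation for $b$, set $b=-1$ and $(v_k,s_k,w_k)=(-1/\varepsilon,0,0)$. For $i\ne k$, take the point from the proof of (c), which has $v_i\in\{s_i,-3s_i\}$, with $s_i<0$ determined by $s_i=-1-\varepsilon v_i$. Then
  $$b-2\varepsilon\sum_iv_i\ \ge\ 1-\frac{6\varepsilon(d-1)}{1-3\varepsilon}>0.$$
  A positive rescaling restores the equation for $b$.

- *There are $d\,4^{d-1}$ pairwise disjoint cells.* Make one block $k$ idle in a fixed way, and use distinguished selections in the others. On the resulting cell, (b) gives $v_i\ge\min(b,0)/(1+\varepsilon)$ for $i\ne k$.

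  If $b\ge0$, then $s_k\le0$ gives $v_k\ge0$. Hence $s_k=1+\varepsilon v_k+2\varepsilon\sum_{i\ne k}v_i>0$, a contradiction. So $b<0$, and $s_i\le b/(1+\varepsilon)<0$ for $i\ne k$. By (d), these cells are pairwise disjoint for fixed $k$.

  At a point common to two such cells with different idle blocks, the bound on $v_i$ would hold for every $i$. This gives $b\ge1+b/3$, which contradicts $b<0$.

For $d=5$, Proposition 3.6 yields a linear MPEC with $15$ complementarity pairs and $r=10$ that requires at least $1280>2^{10}$ multipliers.

For an exponential gain we make a fixed proportion of the blocks idle, in all possible ways. Each pattern leaves some coordinates unused, and which ones depends on the pattern. We place a copy of a smaller system in those coordinates.

**Proposition 4.3.** *Let $d\ge1$, $0\le j\le d$ and $r\ge3d$. Put $c=2d$ for $\mathcal L$ and $c=2d-j$ for $\mathcal M$. If a complete system $\mathcal T$ in $\mathbb R^{r-c}$ has $N$ pairwise disjoint cells, then some complete system in $\mathbb R^r$ has*

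$$\binom dj\kappa^jN$$

*pairwise disjoint cells. In the case of $\mathcal L$, the new system is linear whenever $\mathcal T$ is.*

*Proof.* Put $q=r-c$, and let $\tau_1,\dots,\tau_N$ be selections of $\mathcal T$ with pairwise disjoint cells. After rescaling and applying Remark 3.5, we may assume that every selection of $\mathcal T$ includes the inequalities

$$\tfrac14\pm t_i\ge0,\qquad i=1,\dots,q.\tag{2}$$

Define the *relaxed cell* of a selection by replacing each inequality $a(t)\ge0$ with $a(t)\ge-\eta$. By compactness, we can fix $\eta\in(0,\frac14]$ such that the relaxed cells of $\tau_1,\dots,\tau_N$ are pairwise disjoint. Choose $K\ge1$ with $|a|\le K$ on $[-7,7]^q$ for all defining functions $a$ of $\mathcal T$. Put

$$\varepsilon=\frac{\eta}{96\,d^2K}.$$

*Construction.* Use coordinates $(u,s,w,y)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^d\times\mathbb R^{r-3d}$, and write $v=u/\varepsilon$. For each $E\subseteq\{1,\dots,d\}$ with $|E|=j$, define

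$$\psi_E=\sum_{k\notin E}s_k+6d\sum_{k\in E}(6\varepsilon-u_k),\qquad t_E=\big((u_k+1)_{k\notin E},\ (s_k+1)_{k\in E},\ y\big).$$

In the case of $\mathcal M$, append $(w_k)_{k\in E}$ to $t_E$. In both cases $t_E$ has $q$ components. The new system consists of the following pairs.

- For each $k\le d$, it contains a copy of $\mathcal L$ (respectively $\mathcal M$) in $(v_k,s_k,w_k)$, called block $k$.
- For each $E$ of size $j$, it contains a copy $\mathcal T_E$ of $\mathcal T$ in which every inequality $a(t)\ge0$ is replaced by
$$a(t_E)+K\psi_E\ge0.\tag{3}$$

This preserves linearity when $\mathcal L$ is used. At a point of $[-6,6]^r$ with $\psi_E\ge1$, all inequalities of $\mathcal T_E$ hold by the choice of $K$.

*Completeness.* Fix a selection, and let $E_0$ be its set of busy blocks.

- Suppose $|E_0|>j$. For $k\in E_0$, take the point of Lemma 4.1(b), which has $s_k=1$. For $k\notin E_0$, take $(u_k,s_k,w_k)=(-1,0,0)$. Put $y=0$. This point lies in $[-6,6]^r$ and satisfies the choices made in all blocks.

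  Every $s_k$ is $0$ or $1$, and every $u_k\le6\varepsilon$. Since $E_0\not\subseteq E$, we have $\psi_E\ge1$ for every $E$. So the point lies in the cell.

- Suppose $|E_0|\le j$. Choose $E\supseteq E_0$ of size $j$, and a point $t$ in the cell of $\mathcal T$ corresponding to the choices made in $\mathcal T_E$. Set $t_E=t$. By (2),
  $$u_k\in[-\tfrac54,-\tfrac34]\ \ (k\notin E),\qquad s_k\in[-\tfrac54,-\tfrac34]\ \ (k\in E).$$
  For $k\notin E$, put $s_k=w_k=0$. These blocks are idle, so Lemma 4.1(a) applies. For $k\in E$, choose the remaining coordinates of the block by Lemma 4.1(c). For $\mathcal M$, the coordinate $w_k\in[-\frac14,\frac14]$ has already been prescribed, which that statement allows.

  The resulting point lies in $[-6,6]^r$, satisfies the choices made in all blocks, and has $u_k\le6\varepsilon$ for all $k$. Hence $\psi_E\ge0$, and the chosen inequalities (3) of $\mathcal T_E$ hold. Any other set $E'$ of size $j$ contains some $k\notin E$, so
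  $$\psi_{E'}\ge-\tfrac54d+6d\cdot\tfrac34\ge1.$$
  Again the point lies in the cell.

*Disjoint cells.* Choose a set $E$ of size $j$, a distinguished selection in each block $k\in E$, and one of $\tau_1,\dots,\tau_N$ in $\mathcal T_E$. Make the other blocks idle, and fix all remaining choices arbitrarily. This gives $\binom dj\kappa^jN$ selections. We show that a point in one of their cells determines the selection.

At such a point, Lemma 4.1(a) and (b) give $s_k\le0$ for $k\notin E$, and $-u_k\le\varepsilon|s_k|$ for $k\in E$. Therefore

$$\psi_E\le6d\varepsilon\sum_{k\in E}(6+|s_k|).$$

Suppose $\psi_E>0$. By (2) and (3), $|s_k|\le2+K\psi_E$ for $k\in E$. It follows that

$$\psi_E\le6d^2\varepsilon(8+K\psi_E)\le48d^2\varepsilon+\tfrac12\psi_E.$$

Thus, whatever the sign of $\psi_E$, we have $K\psi_E\le96d^2K\varepsilon=\eta$.

By (3), $t_E$ lies in the relaxed cell of the chosen $\tau_i$. In particular $\|t_E\|_\infty\le\frac12$. Consequently $u_k\le-\frac12$ for $k\notin E$, while

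$$s_k\in[-\tfrac32,-\tfrac12]\quad\text{and}\quad u_k\ge-\tfrac32\varepsilon>-\tfrac12\qquad\text{for }k\in E.$$

The point therefore determines $E=\{k:u_k>-\frac12\}$. It determines $\tau_i$ because the relaxed cells are disjoint. It determines the distinguished selections by Lemma 4.1(d), since $s_k<0$ on $E$. □

**Remark 4.4.** The added term in (3) is a standard "big-$M$" relaxation. Here the blocks force $\psi_E$ to be at most of order $\varepsilon$. The coordinates $u_k$, $k\in E$, are therefore used twice: at scale $1$ they switch on the copy $\mathcal T_E$, and at scale $\varepsilon$ they help to separate the distinguished selections.

**Theorem 4.5.** *For every $r\ge1$ there is an MPEC with a regular global solution at which $\dim\Lambda=r$, certificates exist, and every certificate has at least*

$$\tfrac16\,\beta^{\,r}\,r^{-5\ln r}$$

*elements. This holds*

(i) *with $\beta=\sqrt5$ and all data linear;*

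(ii) *with $\beta=1+\sqrt2$, where $f,h$ are linear, $g$ is quadratic, the $G_i,H_i$ are minima of linear functions, and the convexificators are Clarke subdifferentials.*

*Proof.* Let $\nu(r)$ be the supremum of the number of pairwise disjoint cells over complete systems in $\mathbb R^r$. In case (i), restrict to linear systems and use $\mathcal L$. In case (ii), use $\mathcal M$. Put $\rho(r)=\nu(r)\beta^{-r}$.

Let $r\ge3$ and $d=\lfloor r/3\rfloor$, and write $c_j$ for the number $c$ of Proposition 4.3. By the binomial theorem,

$$\sum_{j=0}^d\binom dj\kappa^j\beta^{-c_j}=\begin{cases}(5\beta^{-2})^d=1&\text{in case (i)},\\[2pt](2\beta^{-1}+\beta^{-2})^d=1&\text{in case (ii)}.\end{cases}$$

Some term of this sum is at least $1/(d+1)\ge1/r$. For that $j$, Proposition 4.3 gives

$$\rho(r)\ge\rho(r-c_j)/r.$$

Since $r/5\le d\le c_j\le2d$, we have $1\le r-c_j\le4r/5$. After at most $\log_{5/4}r\le5\ln r$ such steps the dimension is $1$ or $2$. In these dimensions $\rho\ge\beta^{-2}>\frac16$. Each step loses a factor of at most $r$, so

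$$\rho(r)>\tfrac16r^{-5\ln r}\qquad\text{for every }r\ge1.$$

Proposition 3.6 completes the proof. □

**Remark 4.6.** In case (i), the multipliers are the classical ones, and $r$ equals the number of active constraint functions $h_i,G_i,H_i$ minus the rank of their gradients. The generalized convexity assumptions of Proposition 3.2 and of Theorem 4.2 of [6] all hold. Strengthening the smoothness or convexity assumptions therefore cannot reduce the size of certificates to $2^r$, or to $O(\gamma^r)$ for any $\gamma<\sqrt5$. The same bound applies to any method that proves optimality by covering the branches with dual solutions, in the manner of the logical Benders approach of [8].

## 5. Conclusion

We have examined the cost of replacing the single multiplier in the sufficient condition of [6] by a family covering all branches. At a regular global solution with an $r$-dimensional multiplier set, the family may need exponentially more than $2^r$ elements. The worst-case growth rate is at least $\sqrt5$ for linear data and at least $1+\sqrt2$ for locally Lipschitz data, and in both cases it is at most $4$. The exact rates remain open, as does the question of whether they differ.
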